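# A one-exchange proof of best-subset recovery by splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Wen, Zhu, Zhang, and Wang proved that their splicing algorithm, ABESS, recovers the support of a sparse linear model with high probability. Their assumptions are sub-Gaussian errors, weakly correlated predictors, a lower bound on the signal, and upper bounds on the model size and the stopping threshold. We give a short, elementary proof of this theorem under weaker design and signal conditions. Two deterministic inequalities carry the argument. The first shows that exchanging one pair of variables improves every wrong model of the true size. The second compares every small model with the oracle fit, and so treats underfitting and overfitting together. When the threshold has the order recommended by those authors, a counting argument also gives their polynomial complexity bound.

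best-subset selection | splicing | selection consistency

> **Significance.** Under the conditions of the original recovery theorem, the success of ABESS can be explained by its smallest move, the exchange of one variable. The proof examines the iteration at a single model size and needs no convergence rate.

Choosing the best subset of predictors is NP-hard in general (2), so guarantees for fast algorithms rest on assumptions about the data. Consider the model

$$y=X\beta^*+\epsilon,$$

where $X\in\mathbb R^{n\times p}$ is deterministic and each column has squared length $n$. The goal is to find $A^*=\operatorname{supp}(\beta^*)$ without knowing its size $s^*$. Zhu et al. (1) proposed Adaptive Best-Subset Selection (ABESS), which runs a local search called splicing at each model size and then chooses a size by an information criterion, SIC. Their main result, theorem 4 of ref. 1, states that ABESS returns $A^*$ with probability $1-O(p^{-\alpha})$ for some $\alpha>0$, under conditions recalled below.

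The theory in ref. 1 is built on a contraction factor for the splicing iteration and on a containment lemma for all sizes $s\ge s^*$. It has been extended to groups (3), generalized linear models (4), and single-index models (5). The version in ref. 3 exchanges blocks of variables, tracks which true variables each block drops or fails to add, and bounds the resulting noise terms. A deterministic analysis of splicing appears in ref. 6. Its exact recovery theorem takes the sparsity level as known, allows exchanges of up to $s$ variables, and requires a restricted condition number of order $3s$ to be at most $1.49$.

Our proof shortens this route in three ways.

1. It examines only the exchange of one pair, and only at size $s^*$. No blocks or contraction estimates occur.
2. One inequality handles all competing models, so it does not matter what the algorithm returns at other sizes.
3. The noise enters only through $p$ fixed linear forms and $\|\epsilon\|^2$. There is no union bound over subsets.

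Several ingredients have precedents. The one-pair exchange is a form of greedy selection with replacement (7–9), and the closest analysis is that of Axiotis and Sviridenko (10), who treat this move for general objectives under a bound on the restricted condition number. Estimates from the normal equations, like those in our Lemma 1, are standard for active-set methods (3, 11). Expanding about the oracle fit, coordinate by coordinate, follows the treatment of information criteria by Kim, Kwon, and Choi (12); see also ref. 13. The averaging argument in Lemma 3 is due to Bandeira et al. (14). Our contribution is to combine these ideas into a complete proof for ABESS. The only results used without proof are the Hoeffding and Bernstein inequalities.

Throughout, $\|\cdot\|$ is the Euclidean norm, $G=X^\top X/n$, and subscripts select coordinates or submatrices. We assume $n\ge3$, $p\ge2$, and $1\le s^*\le s_{\max}\le p$, where $s_{\max}$ is the largest size searched. We write

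$$b^*=\min_{j\in A^*}(\beta_j^*)^2,\qquad \rho=\frac{\log p\,\log\log n}{n}.$$

Limits are taken as $n\to\infty$, and $p$, $X$, $\beta^*$, and the tuning parameters may depend on $n$.

## Method

**Splicing.** We recall the procedure of ref. 1. Put

$$\mathcal L(\beta)=\frac1{2n}\|y-X\beta\|^2,\qquad d(\beta)=\frac1nX^\top(y-X\beta).$$

For all $\beta,u\in\mathbb R^p$,

$$\mathcal L(\beta+u)=\mathcal L(\beta)-u^\top d(\beta)+\tfrac12u^\top Gu,\qquad d(\beta+u)=d(\beta)-Gu.\tag{1}$$

Given a set $A$ of size $s$, let $\hat\beta$ be the least-squares fit supported in $A$. Write $\mathcal L_A=\mathcal L(\hat\beta)$ and $d=d(\hat\beta)$, so that $d_A=0$.

The *splice of size $k$* removes the $k$ indices of $A$ with the smallest $|\hat\beta_i|$ and inserts the $k$ indices outside $A$ with the largest $|d_j|$. Ties are broken arbitrarily. Since $G_{jj}=1$, these are the rankings given by the two "sacrifices" of ref. 1.

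One *pass* evaluates the splices of sizes $1\le k\le\min(k_{\max},s,p-s)$. It moves to the best of them if this lowers the loss strictly and by at least a threshold $\tau_s\ge0$. Otherwise the search stops, and its current set is denoted by $\hat A_s$. No set can recur, so the search always stops. Ref. 1 starts from the $s$ variables most correlated with $y$, but any starting set will do here.

**ABESS.** The algorithm computes $\hat A_1,\dots,\hat A_{s_{\max}}$. It returns the set, with its least-squares fit, that minimizes

$$\mathrm{SIC}(A)=n\log\mathcal L_A+n\rho|A|.$$

Ties go to the smallest size.

## Theoretical Results

All proofs are in the Appendix.

**Conditions.** Let $c$ be the smallest eigenvalue of any $G_{AA}$ with $1\le|A|\le s_{\max}$. Let $\theta$ be the largest operator norm of any $G_{AB}$ with $A,B$ disjoint and $|A|,|B|\le s_{\max}$. We use four conditions.

- **C1.** The errors are i.i.d. from a fixed law with mean zero and variance $v>0$. For some $\sigma>0$, $P(|\epsilon_i|\ge z)\le2e^{-z^2/\sigma^2}$ for all $z\ge0$.
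- **C2.** $3\theta\le c$.
- **C3.** $\rho+\tau_{s^*}=o(b^*)$.
- **C4.** $s^*\rho=o(1)$ and $s_{\max}\log p/n=o(1)$.

*Remark 1:* Theorem 4 of ref. 1 assumes C1 and C4 (its conditions 1 and 7), sparse eigenvalue bounds of order $2s_{\max}$, and

$$\tau_s=O(s\rho),\qquad s_{\max}\rho=o(b^*),\qquad \delta:=\frac{8c_+(1+\Delta)^2\,t^2(1+t)^2}{(1-\Delta)\,c_-(1-t^2)}<1.\tag{2}$$

Here $0<\Delta<1/2$, the numbers $0<c_-<c_+$ bound the sparse eigenvalues of order $s_{\max}$, and $t=\theta/c_-$. The denominator of $\delta$ is understood to be positive, that is, $t<1$. This is implicit in ref. 1, where $\delta$ is a contraction factor, and ref. 3 states $0\le\delta<1$ explicitly. The trivial case $v=0$ is covered after the proof of Corollary 1.

*Remark 2:* Conditions C2 and C3 are weaker than [2]. For example, C2 holds if the restricted isometry constant of order $2s_{\max}$ is at most $1/4$, since then $\theta\le1/4$ and $c\ge3/4$. The corresponding sufficient value in ref. 1 is $0.1877$. Condition C3 does not involve $s_{\max}$.

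**Computational Theory.** Let $Y=\|y\|^2/(\log p\log\log n)$.

**Theorem 1.** *Suppose C2 holds and $\tau_s\ge\tau_0s\rho$ for all $s\le s_{\max}$, where $\tau_0>0$ is a constant. Then, for every $y$, the number of arithmetic operations used by ABESS is*

$$O\big(s_{\max}(s_{\max}+Y)(np+ns_{\max}^2)\big).$$

*Suppose also that C1 holds and $s_{\max}\rho=o(b^*)$, and fix $\alpha>0$. For all large $n$, with probability at least $1-2p^{-\alpha}$, we have $Y\ge s_{\max}$ and the number of operations is $O(n^2ps_{\max}Y)$.*

The last expression is one term of the bound in theorem 2 of ref. 1, so that bound follows. The lower bound on $\tau_s$ holds for the recommended choice $\tau_s=0.01s\rho$. Ref. 1 lists only an upper bound on $\tau_s$, but its iteration count for $s<s^*$ also relies on a lower bound. The recovery results below need none.

**Statistical Theory.** Let $\beta^o$ be the oracle estimator, that is, the least-squares fit on $A^*$. Put

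$$\mathcal L^o=\mathcal L(\beta^o),\qquad d^o=d(\beta^o),\qquad b=\min_{j\in A^*}|\beta^o_j|,\qquad \lambda=\max_j|d^o_j|.$$

Note that $d^o_{A^*}=0$. For a set $A$, let $M=A^*\setminus A$ be the missed variables and $F=A\setminus A^*$ the false ones. The next two lemmas are deterministic.

**Lemma 1 (One Exchange).** *Suppose C2 holds and $40\lambda\le b$. If $|A|=s^*$ and $A\ne A^*$, then the splice of size one lowers $\mathcal L_A$ by at least $b^2/33$.*

**Lemma 2 (Comparison with the Oracle).** *Suppose C2 holds. Every set $A$ with $|A|\le s_{\max}$ satisfies*

$$\mathcal L_A-\mathcal L^o\ge\tfrac16b^2|M|-\tfrac32\lambda^2|F|.$$

Lemma 1 places $A^*$ among the candidates, and Lemma 2 makes SIC choose it.

**Theorem 2 (Best-Subset Recovery).** *Suppose C1–C4 hold, and fix any $\alpha>0$. For all large $n$, the following statements hold together with probability at least $1-4p^{-\alpha}$.*

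1. *For every $k_{\max}\ge1$ and every starting set, $\hat A_{s^*}=A^*$.*
2. *Every set $A$ with $|A|\le s_{\max}$ satisfies*
$$\mathrm{SIC}(A)-\mathrm{SIC}(A^*)\ge\tfrac12\big(|M|+|F|\big)\log p\log\log n.$$

*On this event ABESS returns $A^*$ and $\beta^o$, and $A^*$ is the unique minimizer of SIC over all sets of size at most $s_{\max}$.*

Since $\alpha$ is arbitrary, the failure probability tends to zero even when $p$ stays bounded.

**Corollary 1 (Theorem 4 of ref. 1).** *Under C1, C4, and [2] with $t<1$, ABESS returns the true support and the oracle estimator with probability $1-O(p^{-\alpha})$, for every $\alpha>0$.*

## Summary

The recovery theorem for ABESS follows from two facts about the oracle fit. Under C1–C4, with high probability, a wrong model of the true size can always be improved by one exchange, and every wrong model of size at most $s_{\max}$ has a larger SIC than the true one. The argument covers every $k_{\max}\ge1$ and every initialization. It bypasses the geometric convergence rate in theorem 3 of ref. 1, which we neither use nor reprove.

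## Appendix: Proofs

**The design.** We first record what C2 says about eigenvalues. Inequality [3] below is lemma 11 of ref. 14, and we include its proof.

**Lemma 3.** *Under C2, we have $c\ge3/5$, and $\frac13\|u\|^2\le u^\top Gu\le\frac53\|u\|^2$ for every $u$ with at most $2s_{\max}$ nonzero entries.*

*Proof.* Suppose $u$ has $m\ge2$ nonzero entries. Split its support uniformly at random into sets $B$ and $B'$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Any two indices are separated with probability $q=\lfloor m/2\rfloor\lceil m/2\rceil/\binom m2\ge\frac12$. Since $G$ has unit diagonal,

$$q\,\big(u^\top Gu-\|u\|^2\big)=\mathbb E\big[2u_B^\top G_{BB'}u_{B'}\big].$$

The term in brackets has absolute value at most $2\theta\|u_B\|\|u_{B'}\|\le\theta\|u\|^2$. Therefore

$$\big|u^\top Gu-\|u\|^2\big|\le2\theta\|u\|^2,\tag{3}$$

which is also trivially true for $m\le1$. As $\theta\le c/3\le1/3$, the two-sided bound follows. Also $c\ge1-2\theta\ge1-2c/3$, so $c\ge3/5$. ∎

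**Proof of Lemma 1.** Here $|M|=|F|\ge1$. Put

$$a=\|\beta^o_M\|,\qquad r=a/\sqrt{|M|}\ge b,\qquad h=(\hat\beta-\beta^o)_A.$$

The rows of $d=d^o-G(\hat\beta-\beta^o)$ indexed by $A$ and by $M$ read

$$G_{AA}h=d^o_A+G_{AM}\beta^o_M,\qquad d_M=G_{MM}\beta^o_M-G_{MA}h.$$

Since $d^o$ vanishes on $A^*$ and $c\ge3/5$, we have $\|d^o_A\|\le\lambda\sqrt{|F|}\le a/40\le ca/24$. With $\theta\le c/3$, the two equations give in turn

$$\|h\|\le\frac a{24}+\frac a3=\frac38a,\qquad \|d_M\|\ge ca-\frac c3\cdot\frac38a=\frac78ca.$$

Let $i$ be the index removed and $j$ the index inserted. The smallest $|\hat\beta_l|$ on $A$ is at most the root mean square of $\hat\beta_F=h_F$. The largest $|d_l|$ outside $A$ is at least the root mean square of $d_M$. Hence

$$|\hat\beta_i|\le\tfrac38r,\qquad |d_j|\ge\tfrac78cr.$$

Put $w=d_j+G_{ij}\hat\beta_i$. Since $|G_{ij}|\le\theta\le c/3$, we have $|w|\ge\frac34cr\ge\frac9{20}r$.

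The vector $\hat\beta-\hat\beta_ie_i+we_j$, where $e_i,e_j$ are coordinate vectors, is supported in the spliced set. By [1] and $d_i=0$, its loss is below $\mathcal L_A$ by

$$\frac{w^2-\hat\beta_i^2}{2}\ge\frac12\Big(\frac{81}{400}-\frac9{64}\Big)r^2=\frac{99}{3200}\,r^2\ge\frac{b^2}{33}.$$

Refitting on the spliced set cannot increase the loss. ∎

**Proof of Lemma 2.** Apply [1] and Lemma 3 to $u=\hat\beta-\beta^o$:

$$\mathcal L_A-\mathcal L^o=\tfrac12u^\top Gu-u^\top d^o\ge\sum_{j\in A\cup A^*}\big(\tfrac16u_j^2-u_jd^o_j\big).$$

For $j\in A^*$ we have $d^o_j=0$, so the summand is nonnegative. For $j\in M$ it is at least $b^2/6$, because $u_j=-\beta^o_j$. For $j\in F$ it is at least $\min_{z\ge0}(z^2/6-\lambda z)=-\frac32\lambda^2$. ∎

**The noise.** Under C1 there is a constant $\kappa>0$, depending only on the error law, such that for every fixed $g\in\mathbb R^n\setminus\{0\}$ and every $z>0$,

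$$P\big(|g^\top\epsilon|\ge z\big)\le2e^{-\kappa z^2/\|g\|^2},\qquad P\Big(\Big|\frac{\|\epsilon\|^2}n-v\Big|\ge\frac v2\Big)\le2e^{-\kappa n}.\tag{4}$$

These are Hoeffding's inequality and Bernstein's inequality applied to $\epsilon_i^2-v$ (ref. 15, theorem 2.6.3, lemma 2.7.6, and corollary 2.8.3).

**Lemma 4.** *Suppose C1 and C2 hold and $\rho=o(b^*)$. Fix $\alpha>0$ and put $\ell^2=2(1+\alpha)\log p/(\kappa n)$. For all large $n$, with probability at least $1-2p^{-\alpha}$,*

$$\lambda\le\ell\quad\text{and}\quad b^2\ge b^*/4.$$

*If C4 also holds, then for all large $n$ these bounds and $v/8\le\mathcal L^o\le v$ hold with probability at least $1-4p^{-\alpha}$.*

*Proof.* Let $H$ be the orthogonal projection onto the span of $X_{A^*}$. Then

$$d^o=X^\top(I-H)\epsilon/n,\qquad (\beta^o-\beta^*)_{A^*}=G_{A^*A^*}^{-1}X_{A^*}^\top\epsilon/n.$$

Consider the $p$ variables $d^o_j$ for $j\notin A^*$ and $\beta^o_j-\beta^*_j$ for $j\in A^*$. Each has the form $g^\top\epsilon$ with $\|g\|^2\le1/(cn)\le2/n$. By [4], all of them are at most $\ell$ in absolute value, except with probability $2p^{-\alpha}$. Since $\ell^2=o(\rho)=o(b^*)$, the first assertion follows.

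Next, $2\mathcal L^o=(\|\epsilon\|^2-\|H\epsilon\|^2)/n$. On the same event, Lemma 3 and C4 give

$$\|H\epsilon\|^2/n=(\beta^o-\beta^*)^\top G(\beta^o-\beta^*)\le\tfrac53s^*\ell^2=o(1).$$

By [4], $\|\epsilon\|^2/n\in[v/2,3v/2]$ except with probability $2e^{-\kappa n}$. This is at most $2p^{-\alpha}$ for large $n$, because $\log p=o(n)$. ∎

**Proof of Theorem 2.** Work on the event in the second assertion of Lemma 4, with $n$ large.

By C3, $40\lambda\le b$ and $\tau_{s^*}<b^2/33$. So, by Lemma 1, the search at size $s^*$ cannot stop at a set other than $A^*$. It does stop, which proves statement 1.

For statement 2, put $x=12\ell^2/v$, a constant multiple of $\log p/n$. By C3, C4, and $\log\log n\to\infty$,

$$\frac{b^2}{6\mathcal L^o}\ge4\rho,\qquad \frac{3\lambda^2}{2\mathcal L^o}\le x\le\frac\rho4,\qquad 2\rho s^*\le1,\qquad xs_{\max}\le\frac12.$$

We use $1+2z\ge e^z$ on $[0,1]$ and $1-z\ge e^{-2z}$ on $[0,\frac12]$. Lemma 2 gives

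$$\frac{\mathcal L_A}{\mathcal L^o}\ge1+4\rho|M|-x|F|\ge(1+4\rho|M|)(1-x|F|)\ge e^{2\rho|M|-\rho|F|/2}.$$

Since $|A|-s^*=|F|-|M|$,

$$\frac{\mathrm{SIC}(A)-\mathrm{SIC}(A^*)}n\ge2\rho|M|-\frac\rho2|F|+\rho\big(|F|-|M|\big)=\rho|M|+\frac\rho2|F|.$$

This proves statement 2. Thus $A^*$ is one of the candidates, and every other candidate has a strictly larger SIC. ∎

**Proof of Corollary 1.** The first two parts of [2] give $\rho+\tau_{s^*}=O(s_{\max}\rho)=o(b^*)$, which is C3. If $1/3\le t<1$, then

$$\delta\ge\frac{8t^2(1+t)}{1-t}\ge\frac{16}9,$$

contrary to [2]. Hence $3\theta<c_-\le c$, which gives C2, and Theorem 2 applies. ∎

If $v=0$, the conclusion holds with probability one for large $n$. In that case $\lambda=0$ and $b^2=b^*$, so Lemma 1 gives $\hat A_{s^*}=A^*$. Moreover $\mathrm{SIC}(A^*)=-\infty$, while Lemma 2 shows that every set of smaller size has positive loss.

**Proof of Theorem 1.** The loss lies in $[0,\|y\|^2/(2n)]$, and each accepted splice lowers it by at least $\tau_0s\rho$. So there are at most $1+Y/(2\tau_0s)$ passes at size $s$.

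A pass has at most $s$ candidates. Each requires a scan of the rankings, a least-squares fit, and a vector of residual correlations, at a total cost of $O(np+ns^2)$. Initialization costs no more than this bound for one pass. Summing $s\,(1+Y/(2\tau_0s))(np+ns^2)$ over $s\le s_{\max}$ gives the first bound.

For the second, apply Lemma 2 with $A=\varnothing$ and the first assertion of Lemma 4. For large $n$, with probability at least $1-2p^{-\alpha}$,

$$Y=\frac{2\mathcal L_\varnothing}{\rho}\ge\frac{b^2}{3\rho}\ge\frac{b^*}{12\rho}\ge s_{\max}.$$

Since $c>0$, we have $s_{\max}\le\min(n,p)$, and so $np+ns_{\max}^2\le2n^2p$. The first bound is then $O(n^2ps_{\max}Y)$. ∎
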